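# Branching Particle Mean Field Variational Bayes: Global Convergence without Joint Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle Mean Field Variational Bayes (PMFVB) uses interacting Langevin particles to approximate a posterior by a product distribution. Existing guarantees that such methods find the best product approximation need joint log-concavity, weak interaction or a warm start. We show that none of these is needed if the population is grown from one particle by repeated doubling and the best of several runs is kept. Under conditions on each block separately, the global optimum is reached to accuracy $\varepsilon$ at a cost polynomial in $1/\varepsilon$. With a final reweighting of the particles, the degree of the polynomial depends only on the number of blocks. The cost is exponential in the dimension, and we prove that this is unavoidable.

## 1 Introduction

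A posterior distribution $\pi(\theta)\propto\exp(-U(\theta))$, $\theta\in\mathbb R^d$, can rarely be handled in closed form, so it is approximated by simulation or by optimisation. Langevin Monte Carlo takes the first route and simulates a diffusion with stationary law $\pi$. Mean Field Variational Bayes (MFVB) takes the second. It splits $\theta$ into $K\ge2$ blocks and seeks
$$q^*\in\arg\min_{q\in\mathcal Q}F(q),\qquad F(q)=\mathrm{KL}(q\|\pi),\tag{1}$$
where $\mathcal Q$ is the set of product densities $q_1\cdots q_K$ with finite second moments.

Tran, Tseng and Kohn (2023) combined the two routes in PMFVB, which represents each factor by Langevin particles. Their main theorem assumes that $U$ is smooth and strongly convex in each of two blocks separately. It asserts that, with small steps and infinitely many particles, PMFVB converges to the unique solution of (1). The hypothesis is attractive because it permits multimodal posteriors. However, the proof treats $\mathcal Q$ as a convex set, which it is not (Lacker, 2023; see also Jiang et al., 2023). Proposition 1 below shows that the conclusion itself fails. This paper recovers global convergence, with a rate, by changing how the population is built.

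**Our contribution.** We allow any number of blocks and weaken the blockwise hypothesis so that $U$ need not be convex in any block. All guarantees hold for finitely many particles, a positive step size and any batch size.

- A run that doubles its population from $1$ to $M$ ends within KL divergence $O(1/M)$ of any prescribed global minimiser, with probability at least an inverse polynomial in $M$ (Theorem 2).
- Keeping the best of several runs solves (1) at a cost polynomial in $1/\varepsilon$ (Theorem 3). Consider the setting of Tran et al. with fixed curvature bounds, and let a minimiser have second moment at most $R^2$. With reweighting, the cost is $R^{O(d)}\varepsilon^{-C}$ for an absolute constant $C$.
- In that setting, every algorithm needs $(R/\sqrt d)^{\Omega(d)}$ evaluations of $U$, even for $\varepsilon=1$ (Theorem 4).

To our knowledge, these are the first guarantees polynomial in $1/\varepsilon$ for the global problem (1) under blockwise assumptions alone.

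**Related work.** The closest results are those of Du et al. (2024) and Nguyen and Vu (2026). The first proves finite-particle convergence for jointly strongly convex $U$. The second allows an additive defect in joint strong convexity, but its Wasserstein bound contains a term of the order of the square root of that defect, which no tuning removes. Our assumption covers their uniform-defect class, and our error tends to zero.

Lacker (2023) shows that the continuous-time flow converges under strict log-concavity, and in the nonconvex case that it has subsequential limits solving the mean field equations. Coordinate ascent is known to converge under log-concavity (Arnese and Lacker, 2024), and locally or under weak interaction (Caprio et al., 2026).

On finite state spaces, Yasodharan and Sundaresan (2019) reach a global minimum by adding particles logarithmically slowly, so that reaching size $M$ takes time exponential in $M$. Jain et al. (2018a) give a global scheme for Ising models whose cost is exponential in the inverse of a normalised accuracy.

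Several of our tools are borrowed. Comparison with stationary particles is used by Du et al. (2024), and the Girsanov bound on discretisation follows Dalalyan (2017). The variance of a slowly branching population is studied by Adamczak and Miłoś (2015). Das et al. (2023) observed that Gaussian noise hides batch noise to leading order. The reweighting step combines subsampling (Jain et al., 2018b), Maurey's empirical method, Lyapunov–Schmidt reduction, and the removal of a few large singular values (compare Koehler et al., 2022).

**Notation.** We write $\theta=(\theta_1,\dots,\theta_K)$ with $\theta_k\in\mathbb R^{d_k}$, and $\theta_{-k}$ for the other blocks. For a measure $\nu$ on those blocks, $U(x,\nu)=\int U(x,\theta_{-k})\,\nu(d\theta_{-k})$, and likewise for other functions. The entropy is $H(q)=-\int q\log q$, the relative Fisher information is $I(q\|p)=\mathbb E_q|\nabla\log(q/p)|^2$, and $W_2$ is the 2-Wasserstein distance. We put $F^*=\inf_{\mathcal Q}F$ and $\Delta(q)=F(q)-F^*$. The analysis takes $\pi=e^{-U}$, but the algorithms use $U$ only up to an additive constant.

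## 2 Preliminaries

This section records the facts about Gibbs densities and Langevin steps that we need.

### 2.1 Regular potentials

Fix $0<c\le L$ and $\beta\ge0$, and put $\alpha=ce^{-\beta}$. A $C^1$ function $u$ on $\mathbb R^b$, and the density $p\propto e^{-u}$, are called *regular* if for all $x,x'$:

- **(A1)** $|\nabla u(x)-\nabla u(x')|\le L|x-x'|$;
- **(A2)** $u(x')\ge u(x)+\langle\nabla u(x),x'-x\rangle+\frac c2|x'-x|^2-\beta$.

A *regular product* is a product of regular densities.

**Lemma 1.** *Let $p\propto e^{-u}$ be a regular density or a regular product on $\mathbb R^b$. Then*
$$\tfrac\alpha2W_2^2(q,p)\le\mathrm{KL}(q\|p)\le\tfrac1{2\alpha}I(q\|p),\qquad \mathrm{Var}_p\varphi\le\tfrac1\alpha\mathbb E_p|\nabla\varphi|^2,\tag{2}$$
*and $p(\varphi>\mathbb E_p\varphi+s)\le e^{-\alpha s^2/2}$ for $1$-Lipschitz $\varphi$ and $s\ge0$. Moreover $\mathbb E_p\nabla u=0$, $\mathbb E_p|\nabla u|^2\le Lb$ and $H(p)\le\frac b2\log(2\pi e/\alpha)$.*

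### 2.2 Langevin steps with a noisy drift

Let $P_s$ be the semigroup of $dX_s=-\frac12\nabla u(X_s)\,ds+d\omega_s$, where $\omega$ is Brownian motion and $u$ is as in Lemma 1. The process is reversible for $p$, and (2) gives
$$\mathrm{Var}_p(P_s\varphi)\le e^{-\alpha s}\,\mathrm{Var}_p\varphi.\tag{3}$$
At stationarity, the spectral theorem gives $\mathbb E(\varphi(X_s)-\varphi(X_0))^2\le s\,\mathbb E_p|\nabla\varphi|^2$, so $\mathbb E|X_s-X_0|^2\le bs$. Girsanov's theorem then yields
$$\mathbb E_{x\sim p}\mathrm{KL}\Big(P_h(x,\cdot)\,\Big\|\,N\big(x-\tfrac h2\nabla u(x),hI_b\big)\Big)\le\frac{L^2}8\int_0^h bs\,ds=\frac{L^2bh^2}{16}.\tag{4}$$
The next lemma controls the effect of a random batch.

**Lemma 2.** *Let $\eta$ be a standard Gaussian vector, $V$ an independent vector with finitely many values, and $V'$ an independent copy of $V$. Then*
$$\mathrm{KL}\big(\mathrm{Law}(\eta)\,\|\,\mathrm{Law}(\eta+V)\big)\le\tfrac12|\mathbb EV|^2+\tfrac18\mathbb E|V-V'|^4 .$$

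## 3 Mean Field Variational Bayes

Let $q\in\mathcal Q$ have $F(q)<\infty$, and put $q_k'\propto\exp(-U(\cdot,q_{-k}))$. Direct calculation gives
$$F(q)=F(q_k'\,q_{-k})+\mathrm{KL}(q_k\|q_k').\tag{5}$$
Thus $q_k'$ is the best $k$th factor when the others are fixed. A particle method replaces $q_{-k}$ by a discrete measure. We call $q\in\mathcal Q$ a *candidate of size $s$* if
$$q_k\propto\exp(-U(\cdot,\nu_k)),\qquad k=1,\dots,K,\tag{6}$$
for probability measures $\nu_k$ with at most $s$ atoms. Our algorithms return candidates, which have explicit densities up to normalisation.

## 4 Branching Particle Mean Field Variational Bayes

Given particles $\theta^i\in\mathbb R^d$, one PMFVB iteration visits $k=1,\dots,K$ in turn and sets, for every $i$,
$$\theta_k^i\leftarrow\theta_k^i-\frac h2g^i+\sqrt h\,\eta^i,\qquad g^i=\frac1{|\mathcal I_i|}\sum_{l\in\mathcal I_i}\nabla_kU(\theta_k^i,\theta_{-k}^l).\tag{7}$$
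The $\eta^i$ are independent standard Gaussian vectors. Each batch $\mathcal I_i$ is a fresh uniform subset of $m$ particles, or the whole population if that is smaller than $m$. The batches may be independent across $i$ or shared. This is the update of Tran et al. (2023), and we do not alter it.

**Algorithm 1 (Branching PMFVB).** Input: $q^{(0)}$, $M=2^J\ge2$, $m$, $h$, $n$.

1. Draw one particle from $q^{(0)}$.
2. For stages $j=1,\dots,J$: duplicate every particle, then perform $n$ iterations of (7).
3. Return the candidate $\hat q$ given by (6) with $\nu_k=\frac1M\sum_i\delta_{\theta^i_{-k}}$.

The reason for doubling is as follows. If $2^j$ particles resemble a sample from $q^*$, each drift differs from its mean field value by about $2^{-j/2}$. The relative entropy needed to correct all these drifts for one stage is then of order $2^j\cdot2^{-j}=1$. There are only $\log_2M$ stages, so following $q^*$ throughout has polynomially small probability at worst.

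**Algorithm 2 (Restarts and selection).**

1. Run Algorithm 1 independently $N$ times.
2. Optionally, draw fresh particles around each output and optimise their weights (Lemma 5).
3. Estimate $F$ for each candidate by Monte Carlo, and return the one with the smallest estimate (Lemma 4).

## 5 Theoretical analysis of branching particle MFVB

We work on all of $\mathbb R^d$, since the Gaussian increments in (7) do not preserve any compact set. Proofs are in the appendices.

**Assumption 1.** *$U$ is $C^1$, and $U(\cdot,\theta_{-k})$ is regular for every $k$ and $\theta_{-k}$, with common constants $c,L,\beta$.*

The curvature hypothesis of Tran et al. is the case $K=2$, $\beta=0$. Nothing is assumed about mixed derivatives. Nguyen and Vu (2026) assume that $\nabla U$ is $L$-Lipschitz and that $\langle\nabla U(\theta)-\nabla U(\theta'),\theta-\theta'\rangle\ge a|\theta-\theta'|^2-b$. Integration along segments then gives Assumption 1 with $c=a/2$ and $\beta=2Lb/a$. Throughout,
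$$\kappa=L/\alpha,\qquad B=K\kappa d\log(e\kappa)\ge4 .$$

### 5.1 Properties of the functional $F(q)$

**Theorem 1.** *Under Assumption 1:*

1. *$F$ attains its minimum on $\mathcal Q$. Every minimiser $q^*$ is a regular product, with $q_k^*\propto e^{-U_k^*}$ and $U_k^*=U(\cdot,q^*_{-k})$.*
2. *If $\Delta\to0$ along a sequence of regular products, their $W_2$ distance to the set of minimisers tends to zero.*
3. *For a regular product $q$ and a minimiser $q^*$, we have $\Delta(q)\le2s+s^2$, where $s=\sqrt{\alpha B}\,W_2(q,q^*)$.*

The next example shows that uniqueness must be given up and that the original scheme must be changed. For $M=\infty$, the batch in (7) consists of independent draws from the current law.

**Proposition 1.** *For every $\gamma>0$ there is a smooth target on $\mathbb R^2$, with $\partial_{11}U,\partial_{22}U\in[\frac12,\frac32]$, for which $F$ has at least two minimisers and the following holds. PMFVB with $M=\infty$, started from $N(0,I_2)$, satisfies $F(q^{(t)})\ge F^*+\gamma$ at every iteration $t$, for all batch sizes and all step sizes in $(0,1]$.*

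### 5.2 Global convergence of the algorithm

The interaction between blocks at a minimiser is measured by
$$D(q^*)=\frac1\alpha\sum_{k}\sigma_k^2,\qquad\sigma_k^2=\mathbb E_{q^*}|\nabla_kU(\theta)-\nabla U_k^*(\theta_k)|^2 .$$
The same conditional variances appear in the bounds on $F^*$ of Lacker et al. (2024). Lemma 3 gives $D(q^*)\le B$. If $U$ is $C^2$, then (2) also gives $D(q^*)\le\alpha^{-2}\sum_{k\ne l}\mathbb E_{q^*}\|\nabla^2_{kl}U\|_{\rm F}^2$. We tune Algorithm 1 by
$$h=\frac1{\alpha B^3M^2},\qquad n=\Big\lceil\frac{\log4}{\alpha h}\Big\rceil.\tag{8}$$

**Theorem 2.** *Let Assumption 1 hold and let $q^*$ be any minimiser. For every $m\ge1$ and every initial law $q^{(0)}$, the output of Algorithm 1 satisfies*
$$\Pr\Big(\mathrm{KL}(q^*\|\hat q)\le\frac{12D(q^*)}M\Big)\ \ge\ e^{-5-2\mathrm{KL}(q^*\|q^{(0)})}\,M^{-9D(q^*)}.$$
*If $\varepsilon\le1$ and $M\ge216B^2/\varepsilon^2$, then $F(\hat q)\le F^*+\varepsilon$ on this event.*

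We charge one unit of cost for an evaluation of $U$ or $\nabla U$, for a uniform or Gaussian draw, and for an exact real operation or comparison, including $\exp$, $\log$ and square roots. The following is our main result.

**Theorem 3.** *Let Assumption 1 hold. Let $R^2\ge d/\alpha$ and $D\le B$ be such that some minimiser has $\mathbb E_{q^*}|\theta|^2\le R^2$ and $D(q^*)\le D$; the choice $D=B$ is always allowed. Put $\Lambda=eLR^2/d$, and let $\varepsilon,\delta\in(0,\frac12]$ and $m\ge1$. With $q^{(0)}=N(0,R^2I_d/d)$ and $M,N$ as in the proof, Algorithm 2 returns $q$ with*
$$\Pr\big(F(q)\le F^*+\varepsilon\big)\ge1-\delta .$$
*Its cost is at most*

1. *$\Lambda^{Cd}\,(B/\varepsilon)^{C(1+D)}\log^C(2/\delta)$ without reweighting, where $C$ is absolute;*
2. *$\Lambda^{Cd}\,B^{C(1+D)}\,\varepsilon^{-C}\log^C(2/\delta)$ with reweighting, where $C$ depends only on $K$.*

Prior knowledge of $R$ is not needed for convergence.

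**Corollary 1.** *Under Assumption 1, let $q^{(t)}$ be the output of Algorithm 2 with reweighting, for $\varepsilon=\delta=2^{-t}$, $D=B$ and $R^2=td/\alpha$. Let $T_t$ be the total cost of rounds $1,\dots,t$. Almost surely,*
$$F(q^{(t)})-F^*=O(T_t^{-a}),$$
*where $a>0$ depends only on $K$, and the $W_2$ distance from $q^{(t)}$ to the set of global minimisers tends to zero.*

### 5.3 A lower bound for all algorithms

**Theorem 4.** *Let $K=2$, $d_1=d_2$, $c=\frac12$, $L=\frac32$, $\beta=0$ and $R^2\ge2048d$. Consider the targets that satisfy Assumption 1 and whose minimisers all have second moment at most $R^2$. Suppose that, for each of them, a randomised algorithm returns $q\in\mathcal Q$ with $F(q)\le F^*+1$ with probability at least $\frac12$. Then its worst-case number of evaluations of $(U,\nabla U)$ is at least*
$$\tfrac12\big(R^2/(512d)\big)^{d/4}-1 .$$

For $R\ge512d$ and fixed accuracy, Theorems 3 and 4 together show that the complexity of (1) on this class is $R^{\Theta(d)}$.

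## 6 Discussion

Blockwise conditions do not make PMFVB converge globally from a large independent population. They do suffice when the population is grown by doubling and runs are compared.

These are worst-case complexity results, and we have not tested the method numerically. The exponents are not optimised, and the reweighting step is a theoretical device in exact arithmetic. The lower bound addresses the dependence on $d$ and $R$ only. We do not know whether the factor $K\kappa\log(e\kappa)$ in the worst-case exponent $B$ is necessary.

## Appendix A: Derivations for the two examples

Both examples take $U(x,y)=f(x)+\frac12|x-y|^2$ on $\mathbb R^b\times\mathbb R^b$, up to a constant, with $\nabla f$ being $\frac12$-Lipschitz. Assumption 1 then holds with $c=\frac12$, $L=\frac32$ and $\beta=0$.

Let $q\in\mathcal Q$ have means $a_x,a_y$ and total variances $v_x,v_y$. Then $\mathbb E_qU\ge f(a_x)+v_x/4+v_y/2$. A factor with total variance $v$ has entropy at most $\frac b2\log(2\pi ev/b)$. Minimising over $v_x,v_y$ gives, up to the normalising constant,
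$$F(q)\ge f(a_x)-\tfrac b2\log(4\pi)-\tfrac b2\log(2\pi).$$
The density $N(a,\frac23I_b)\otimes N(a,I_b)$ has value at most $f(a)-\frac b2\log(4\pi/3)-\frac b2\log(2\pi)$. Hence
$$\Delta(q)\ge f(a_x)-\min f-\tfrac b2\log3.\tag{9}$$

*Proof of Proposition 1.* Take $b=1$. Let $f$ be smooth and even, with $|f''|\le\frac12$, $f(x)=x^2/4$ on $[-3,3]$, $\min f\le-\gamma-1$, and quadratic growth at infinity. We claim that the bounds $|a_x|,|a_y|\le3$ and $v_x,v_y\le9$ are preserved by each update.

The map $x\mapsto x-\frac h2(f'(x)+x)$ is $(1-h/4)$-Lipschitz, and the batch mean is independent of the particle. So the new $v_x$ is at most $9(1-h/4)^2+9h^2/4+h\le9$. The same bound applies to $v_y$. Since $|\mathbb Ef'(X)-a_x/2|\le\frac12\sqrt{v_x}\le\frac32$, the new $|a_x|$ is at most $3(1-\frac{3h}4)+\frac{3h}2+\frac{3h}4=3$. The new $a_y$ is a convex combination of $a_y$ and the new $a_x$. This proves the claim.

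Thus $f(a_x)\ge0$ at all times, and (9) gives $\Delta(q^{(t)})\ge\gamma$. By (9), a minimiser has $|a_x|>3$, so its reflection through the origin is a second minimiser. ∎

*Proof of Theorem 4.* Let $b=d/2$ and $\rho=8\sqrt b\le R/8$. A maximal $2\rho$-separated subset $\mathcal V$ of the ball $\mathcal B$ of radius $R/2$ about the origin has at least $(R/(4\rho))^b=(R^2/(512d))^{d/4}$ points. For $v\in\mathcal V$ put
$$f_{\rm ref}(x)=\tfrac18\mathrm{dist}(x,\mathcal B)^2,\qquad f_v(x)=f_{\rm ref}(x)-2b\big(1-|x-v|^2/\rho^2\big)_+^2 .$$
Both terms of $f_v$ have $\frac14$-Lipschitz gradients, and $\min f_v=-2b$. By (9), $\Delta(q)\le1$ forces $f_v(a_x)<0$, and so $|a_x-v|<\rho$. A minimiser has $q_y=N(a_x,I_b)$ and, by (2), total variance at most $4b$. Its second moment is therefore at most $2(R/2+\rho)^2+4b\le R^2$.

Fix the random seed of an algorithm that makes at most $T$ evaluations, and run it on $f_{\rm ref}$. Its queries and the $x$-mean of its output meet at most $T+1$ of the disjoint balls $\{|x-v|<\rho\}$. For every other $v$, the run on $f_v$ is identical and fails. Averaging over the seed and over $v$ gives $\frac12\le(T+1)/|\mathcal V|$. ∎

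## Appendix B: Technical proofs

*Proof of Lemma 1.* For regular $u$, the function
$$v(x')=\sup_x\big\{u(x)+\langle\nabla u(x),x'-x\rangle+\tfrac c2|x'-x|^2\big\}$$
is $c$-strongly convex, and $u\le v\le u+\beta$. The Bakry–Émery criterion and Holley–Stroock perturbation give the log-Sobolev inequality in (2). That inequality tensorises, and it implies the transport, Poincaré and concentration inequalities (Bakry et al., 2014, Chapters 5 and 9). The two statements on $\nabla u$ follow by integration by parts. The entropy bound holds because the covariance is at most $I_b/\alpha$. ∎

*Proof of Lemma 2.* The density ratio of $\eta+V$ to $\eta$ is $r(z)=\mathbb Ee^{\langle V,z\rangle-|V|^2/2}$. By symmetry of $\eta$, the divergence equals $-\frac12\mathbb E\log[r(\eta)r(-\eta)]$. Exchanging $V$ and $V'$ shows that
$$r(z)r(-z)=\mathbb E\big[\cosh\langle V-V',z\rangle\,e^{-(|V|^2+|V'|^2)/2}\big].$$
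Jensen's inequality and $\log\cosh s\ge s^2/2-s^4/12$ now give
$$\mathbb E\log[r(\eta)r(-\eta)]\ge\tfrac12\mathbb E|V-V'|^2-\tfrac14\mathbb E|V-V'|^4-\mathbb E|V|^2=-|\mathbb EV|^2-\tfrac14\mathbb E|V-V'|^4.\qquad∎$$

**Lemma 3.** *Under Assumption 1, $u_0=\inf U$ is finite. The function $G=\sqrt{U-u_0}$ is $\sqrt{KL/2}$-Lipschitz, and $|\nabla_kU|^2\le2LG^2$. Every regular product $q\propto e^{-u}$ satisfies*
$$\mathbb E_qG^2\le\Delta(q)+\tfrac d2\log(e\kappa),\quad \mathbb E_q|\nabla U|^2\le\alpha B(1+\Delta(q)),\quad\mathrm{Var}_q(U-u)\le4B(1+\Delta(q)).\tag{10}$$

*Proof.* Let $Y$ be centred with independent blocks. Applying (A1) one block at a time gives $\mathbb EU(\theta+Y)\le U(\theta)+\frac L2\mathbb E|Y|^2$. For $Y$ uniform on a unit cube, the left side is a value of $F$ and so is nonnegative. Hence $u_0>-\infty$.

A gradient step of size $1/L$ in block $k$ lowers $U$ by at least $|\nabla_kU|^2/(2L)$. This gives the gradient bound, and with it the Lipschitz bound. Taking $Y\sim N(0,I_d/L)$ gives
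$$F^*\le u_0-\tfrac d2\log(2\pi/L).\tag{11}$$
Together with the entropy bound of Lemma 1, this proves the first part of (10). The second follows from $|\nabla U|^2\le2KLG^2$ and $2K\kappa\le B$. The third follows from (2) and $\mathbb E_q|\nabla u|^2\le Ld$. ∎

*Proof of Theorem 1.* By Lemma 3, $U$ grows at most quadratically and $\nabla U$ at most linearly. So $U(\cdot,\nu)$ is regular whenever $\nu$ has a finite second moment. By (5), there is a minimising sequence of regular products.

Any such sequence is tight, because sublevel sets of KL divergence are weakly compact. By Lemma 1 its means are then bounded and $|\theta|^2$ is uniformly integrable. It is thus relatively compact in $W_2$. Its limit points are products, and they are minimisers by lower semicontinuity. With (5), this proves parts 1 and 2.

For part 3, let $w=W_2(q,q^*)$ and $q\propto e^{-u}$. We have $\|G\|_{L^2(q)}\le\|G\|_{L^2(q^*)}+\sqrt{KL/2}\,w$, so (10) gives
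$$\mathbb E_qU-\mathbb E_{q^*}U\le\sqrt{\alpha B}\,w+KLw^2/2 .$$
Since $\mathrm{KL}(q^*\|q)\ge0$, we also have
$$H(q^*)-H(q)\le\mathbb E_{q^*}u-\mathbb E_qu\le\sqrt{Ld}\,w+Lw^2/2 .$$
Add these bounds and use $Ld\le\alpha B$ and $(K+1)L/2\le\alpha B$. ∎

*Proof of Theorem 2.* Write $D=D(q^*)$, and note that $\log4\le\alpha nh\le2$. We compare three laws for the whole history of the particles, all with the same duplication schedule.

- $\mathbb P_{\rm alg}$ is the law of Algorithm 1.
- Under $\mathbb P$, the first particle has law $q^*$. An update of block $k$ moves each $\theta_k^i$ independently by the exact time-$h$ Langevin transition for $U_k^*$.
- $\mathbb P'$ is the same as $\mathbb P$, but with the Euler transition $N(\theta^i_k-\frac h2\nabla U_k^*(\theta^i_k),hI)$.

Under $\mathbb P$, the histories of different blocks are independent, and $(\theta^i_k,\theta^l_{-k})\sim q^*$ for all $i,l$.

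*Step 1: variance under $\mathbb P$.* Let $\varphi\in L^2(q^*_{-k})$ be centred, and consider any moment in stage $j$. For $r=0,\dots,j-1$, a particle has $2^r$ relatives whose lineage split from its own at the start of stage $j-r$. Two such particles are conditionally independent given the common ancestor, and every block has since evolved for time at least $rnh$. By (3), the covariance of their values of $\varphi$ is at most $4^{-r}\|\varphi\|^2$. Since $1+\sum_r2^r4^{-r}\le3$,
$$\mathbb E_{\mathbb P}\Big|2^{-j}\sum_l\varphi(\theta^l_{-k})\Big|^2\le3\cdot2^{-j}\|\varphi\|^2.\tag{12}$$
Apply this to $\varphi_x=\nabla_kU(x,\cdot)-\nabla U_k^*(x)$, integrate over $x\sim q_k^*$ and sum over $k$. This gives $\mathbb E_{\mathbb P}I(q^*\|\hat q)\le3\alpha D/M$. So the event $\mathcal E=\{I(q^*\|\hat q)\le24\alpha D/M\}$ has $\mathbb P(\mathcal E)\ge7/8$.

*Step 2: discretisation.* The chain rule, (4) and $\sum_j2^j\le2M$ give
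$$\mathrm{KL}(\mathbb P\|\mathbb P')\le2Mn\,\frac{L^2dh^2}{16}\le\frac{\kappa^2d}{4B^3M}\le\frac1{256}.$$
By Pinsker's inequality, $\mathbb P$ and $\mathbb P'$ differ by at most $1/16$ on every event.

*Step 3: the cost of each update.* Fix the history before an update of block $k$ in stage $j$. Let $g=(g^i)_i$ and $g^*=(\nabla U_k^*(\theta^i_k))_i$, and let $\mathbb E_{\mathcal I}$ denote the average over the batches. Apply Lemma 2 with $V=-\frac{\sqrt h}2(g-g^*)$. The divergence of the $\mathbb P'$ transition from the $\mathbb P_{\rm alg}$ transition is then at most
$$\tfrac h8|\mathbb E_{\mathcal I}g-g^*|^2+\tfrac{h^2}8\mathbb E_{\mathcal I}|g|^4.$$
Let $\Sigma$ be the sum of these quantities over all updates.

Under $\mathbb P$, (12) and independence of the blocks give $\mathbb E|\mathbb E_{\mathcal I}g-g^*|^2\le3\sigma_k^2$. Jensen's inequality gives $\mathbb E|g|^4\le4^j\mathbb E_{q^*}|\nabla_kU|^4$. By Lemma 3 and (2),
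$$\sum_k\mathbb E_{q^*}|\nabla_kU|^4\le4KL^2\big[(\mathbb E_{q^*}G^2)^2+\mathrm{Var}_{q^*}U\big]\le\alpha^2\big(B^2/K+4K\kappa^2B\big)\le\alpha^2B^3 .$$
Therefore
$$\mathbb E_{\mathbb P}\Sigma\le\sum_{j=1}^Jn\Big(\frac{3h\alpha D}8+\frac{h^24^j\alpha^2B^3}8\Big)\le\frac34DJ+\frac13=:\Gamma .$$
Markov's inequality and Steps 1 and 2 give $\mathbb P'(\mathcal E\cap\{\Sigma\le4\Gamma\})\ge\frac78-\frac14-\frac1{16}>\frac12$.

*Step 4: change of measure.* Define a fourth law $\mathbb P''$, started from $q^*$. It uses the $\mathbb P'$ transition while the running total of $\Sigma$, including the coming update, is at most $4\Gamma$. Afterwards it uses the $\mathbb P_{\rm alg}$ transition. The laws $\mathbb P''$ and $\mathbb P'$ agree on $\{\Sigma\le4\Gamma\}$, so $\mathbb P''(\mathcal E)>\frac12$. Data processing and the chain rule give
$$\tfrac12\log\frac1{\mathbb P_{\rm alg}(\mathcal E)}-\log2\le\mathrm{KL}(\mathbb P''\|\mathbb P_{\rm alg})\le\mathrm{KL}(q^*\|q^{(0)})+4\Gamma .$$
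As $6J\le9\log M$, this is the stated probability bound. On $\mathcal E$, (2) gives $\mathrm{KL}(q^*\|\hat q)\le12D/M$ and $\alpha W_2^2(q^*,\hat q)\le24B/M$. The last assertion follows from part 3 of Theorem 1 with $s\le\varepsilon/3$. ∎

**Lemma 4 (selection).** *Let $\varepsilon,\delta\le\frac12$ and $\rho^2\ge d/\alpha$. Suppose that, among $N$ candidates of size at most $s$, one has $\Delta\le\varepsilon$ and $\mathbb E|\theta|\le\rho$. Then one with $\Delta\le3\varepsilon$ can be selected with probability at least $1-\delta$, at cost $\kappa^d\big(NsBL\rho^2\varepsilon^{-1}\log(2/\delta)\big)^{O(1)}$.*

*Proof.* Write $q_k=e^{-u_k}/Z_k$ and $u=\sum_ku_k$. Discard every candidate with $|\nabla u(0)|>L\rho$. The good candidate survives, because $\mathbb E_q\nabla u=0$.

For a survivor, (A2) gives $u_k(0)-\inf u_k\le L^2\rho^2/(2c)+\beta$. Gradient descent with step $1/L$ therefore finds $z$ with $|\nabla u_k(z)|^2\le c$ in $O(\kappa^2L\rho^2)$ steps. The right side of (A2) at $x=z$ provides a Gaussian envelope for $e^{-u_k}$ with known integral. By (A1), $Z_k\ge e^{-u_k(z)}(2\pi/L)^{d_k/2}$. So rejection sampling accepts with probability at least $e^{-\beta-1/2}(c/L)^{d_k/2}\ge\kappa^{-d}/2$. It gives exact draws from $q_k$, and its acceptance frequency estimates $Z_k$.

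Now $F(q)=\mathbb E_q(U-u)-\sum_k\log Z_k$. Use (10), Chebyshev's inequality and the median of $O(\log(N/\delta))$ repetitions, each with a capped number of proposals. Within the stated cost, and with probability at least $1-\delta$, every $F(q)$ is estimated to within $\frac\varepsilon4\sqrt{1+\Delta(q)}$. The candidate with the smallest estimate then satisfies $\Delta-\frac\varepsilon4(1+\Delta)\le\varepsilon+\frac\varepsilon4\sqrt2$, so $\Delta\le3\varepsilon$. ∎

**Lemma 5 (reweighting).** *In the setting of Theorem 3, there are constants $C_0,C_1$ and a procedure with the following property. Put $\tau=C_0(B+\log(1/\varepsilon))$, and let $\hat q$ be a candidate of size $M$ with $\mathrm{KL}(q^*\|\hat q)\le\tau^{-C_1}$. With probability at least $\frac12$, the procedure returns a candidate $q^+$ of size $(\tau/\varepsilon)^{O(1)}$ with*
$$\Delta(q^+)\le\varepsilon,\qquad\mathbb E_{q^+}|\theta|\le R+O(\tau/\sqrt\alpha).$$
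*Its cost is $\Lambda^{O(d)}\tau^{O(1+D)}(M/\varepsilon)^{O(1)}$. All constants depend only on $K$.*

*Proof.* Rescale $\theta$ so that $\alpha=1$. Put
$$A=K\tau^3,\qquad\zeta=A^{-K-5},\qquad\xi=\varepsilon\zeta .$$
The constants in $O(\cdot)$ below do not depend on $C_0$, which is chosen last. For large $C_0$, the number $A$ exceeds all these constants, and $e^{-\tau/2}A^{O(1)}\le\xi$. We twice use the Cauchy–Schwarz bound
$$|\mathbb E_{\mu(\cdot|S)}\varphi-\mathbb E_\mu\varphi|\le\sqrt{2\mu(S^c)\mathrm{Var}_\mu\varphi}\qquad\text{when }\mu(S^c)\le\tfrac12 .\tag{13}$$

*Step 1: localisation.* By (2), $\mathbb E_{\hat q}|\theta|\le2R$. Draw $Y^0,\dots,Y^{n_1}$ from $\hat q$ as in Lemma 4, with $n_1=A^{O(1)}$ fixed below. For large $C_1$, Pinsker's inequality lets us treat these as independent draws from $q^*$, at a loss of $0.01$ in probability.

Let $S_k'$ and $S_k$ be the balls about $Y_k^0$ of radii $\tau$ and $2\tau$. Put $S=\prod_kS_k$ and $\tilde q=q^*(\cdot|S)$. With probability at least $0.98$, we have $|Y^0-\mathbb E_{q^*}\theta|\le10\sqrt d$ and $G(Y^0)^2\le100B$. Lemmas 1 and 3 then give:

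- $q_k^*((S_k')^c)\le e^{-\tau}$;
- $U-u_0\le\tau^3$ and $|\nabla U|\le\tau^2$ on $S$;
- $\mathrm{Var}_{q^*_{-k}}U(x,\cdot)\le\tau^4$ for $x\in S_k$.

By (13), $|U(\cdot,\tilde q_{-k})-U_k^*|\le\xi$ on $S_k$. Define
$$V_k=\frac1{n_1}\sum_{i\ge1}U(\cdot,Y^i_{-k}),\qquad\bar U=\frac1{n_1}\sum_{i\ge1}U(Y^i),\qquad W=U-\sum_kV_k+(K-1)\bar U .$$
With probability at least $0.99$, all the $Y^i$ lie in $S$. Given this, $Y^1,\dots,Y^{n_1}$ are independent with law $\tilde q$, and on $S$ we have $|W|\le A$ and $|\nabla W|=O(\tau^2)$.

Apply Hoeffding's inequality on a $\zeta/\tau^2$-net of each $S_k$. These nets have $A^{O(d)}$ points and $d\le A$. So for a suitable $n_1=A^{O(1)}$, with probability at least $0.99$, both $\sup_{S_k}|V_k-U(\cdot,\tilde q_{-k})|$ and $|\bar U-\mathbb E_{\tilde q}U|$ are $O(\zeta)$. Hence $W(\cdot,\tilde q_{-k})=O(\zeta)$ on $S_k$.

Let $p_k\propto e^{-V_k}1_{S_k}$ and $p=\prod_kp_k$. For $f=(f_1,\dots,f_K)$, write $p_k^f\propto e^{f_k}p_k$ and $p^f=\prod_kp_k^f$. Then $\tilde q=p^{f^*}$, where $f_k^*=-W(\cdot,\tilde q_{-k})+U(\cdot,\tilde q_{-k})-U_k^*$. With sup norms taken over $S_k$,
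$$\|f^*\|_\infty=O(\zeta),\qquad\|f_k^*+W(\cdot,p_{-k}^{f^*})\|_\infty\le\xi,\qquad\mathbb E_pW^2=O(1+D).\tag{14}$$
For the last bound, note that $W=U-\sum_kU_k^*+\text{const}+O(\zeta)$ on $S$, and that $\mathrm{Var}_{q^*}(U-\sum_kU^*_k)\le D$ by (2). Then use $\mathbb E_{\tilde q}W=O(\zeta)$ and $p\le2\tilde q\le4q^*$. On products $\mu$ supported in $S$, the functional $F$ differs by a constant from
$$\Phi(\mu)=\mathrm{KL}(\mu\|p)+\mathbb E_\mu W .$$

We also need a tail bound. Let $q_k$ be regular with $q_k(\cdot|S_k)=p_k^f$ and $\|f_k\|_\infty\le1$. Apply the Poincaré inequality to a $1/\tau$-Lipschitz function equal to $1$ on $S_k'$ and $0$ off $S_k$. This gives
$$q_k(S_k^c)\le\frac{q_k(S_k\setminus S_k')}{\tau^2q_k(S_k')}=O(e^{-\tau}),\tag{15}$$
because $p_k^f/\tilde q_k$ is bounded above and below by constants. A product of such factors has total variance at most $d$, so it satisfies $\mathbb E|\theta|\le R+O(\tau)$. Taking $f=0$ shows that $p_k$ can be sampled by rejection from the regular density proportional to $e^{-V_k}$.

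*Step 2: weighted particles.* Draw $n_2$ independent points from each $p_k$. Let $\hat p_k$ be their empirical measure, and $\hat p=\prod_k\hat p_k$. Define
$$\hat\Phi(f)=\mathrm{KL}(\hat p^f\|\hat p)+\mathbb E_{\hat p^f}W,\qquad\mathcal T(f)_k=-W(\cdot,\hat p^f_{-k}).$$
Let $\mathcal H_k$ consist of $f_k^*$ and all functions $-W(\cdot,\nu)$, with $\nu$ a probability measure on $S_{-k}$. Let $\mathcal F_k$ be its members of sup norm at most $1$.

Fix $e_0<1$. Sampling from $\nu$ and applying Hoeffding's inequality on a net of $S_k$ shows that $W(\cdot,\nu)$ is uniformly within $e_0$ of an average of $(A/e_0)^{O(1)}$ functions $W(\cdot,z)$. The points $z$ can be moved to a fixed net of $S_{-k}$. So the log covering number of $\mathcal H_k$ at scale $e_0$ is $(A/e_0)^{O(1)}$.

Take $e_0=\xi/A^3$ and a suitable $n_2=(A/\xi)^{O(1)}$. Hoeffding's inequality and a union bound show that, with probability at least $0.99$,
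$$|(\mathbb E_{\hat p_k}-\mathbb E_{p_k})(e^{f_k}\varphi)|\le\xi/A\qquad\text{for all }k,\ f_k\in\mathcal F_k,\ \varphi\in\mathcal H_k\cup\{1\}.$$
Use the identity $\mathrm{KL}(p_k^f\|p_k)=\mathbb E_{p^f_k}f_k-\log\mathbb E_{p_k}e^{f_k}$, and replace the factors one at a time in integrals of $W$. With (14), this gives
$$|\hat\Phi(f)-\Phi(p^f)|=O(\xi)\ \text{ for } f\in\textstyle\prod_k\mathcal F_k,\qquad\|\mathcal T(f^*)-f^*\|_\infty=O(\xi).\tag{16}$$
By Markov's inequality, also $\mathbb E_{\hat p}W^2=O(1+D)$ with probability at least $0.99$.

*Step 3: reduction to $O(1+D)$ variables.* Identify $f$ with its values at the sample points, now allowed to be complex. Put $\|f\|_2^2=\sum_k\mathbb E_{\hat p_k}|f_k|^2$. On $\|f\|_\infty<\frac12$, the maps $\mathcal T$ and $\hat\Phi$ are holomorphic and bounded by $O(A)$. Write
$$\mathcal T(f)=\mathcal T(0)+Tf+E(f),\qquad(Tf)_k(x)=-\sum_{l\ne k}\mathbb E_{\hat p_{-k}}\big[W(x,\cdot)(f_l-\mathbb E_{\hat p_l}f_l)\big].$$
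By Cauchy's estimates, on a sup-norm ball of radius $r\le\frac14$, the maps $\mathcal T$ and $\hat\Phi$ are $O(A)$-Lipschitz and $E$ is $O(Ar)$-Lipschitz. In particular $\|\mathcal T(0)\|_\infty=O(A\zeta)$. Also $\|Tf\|_\infty=O(A)\|f\|_2$, and the squared Hilbert–Schmidt norm of $T$ is at most $K^2\mathbb E_{\hat p}W^2=O(1+D)$.

Choose real orthonormal vectors $v_1,\dots,v_s$ with $\|Tv_i\|_2>\frac12$, until no further one exists. Gaussian elimination on a quadratic form finds each of them. The Hilbert–Schmidt bound gives $s=O(1+D)$. Let $\Pi$ be the orthogonal projection onto their span, and put $T_1=T(\mathrm{Id}-\Pi)$. Then $\|T_1\|_{2\to2}\le\frac12$, so
$$\Xi=(\mathrm{Id}-T_1)^{-1}=\mathrm{Id}+T_1(\mathrm{Id}-T_1)^{-1}\quad\text{satisfies}\quad\|\Xi\|_{\infty\to\infty}=O(A).$$

Let $\varrho=A^{-K-4}$. For $a$ in the complex span of the $v_i$ with $\|a\|_2\le2\varrho$, define
$$\Psi_a(f)=\Xi\,[\mathcal T(0)+Ta+E(f)].$$
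On the ball $\|f\|_\infty\le A^{-K-1}$, this map has Lipschitz constant $O(A^{1-K})\le\frac12$, and $\|\Psi_a(0)\|_\infty=O(A^{-K-2})$. It therefore maps the ball into itself. Let $f(a)$ be its $\ell$th iterate from $0$, with $\ell=\lceil\log_2(1/\xi)\rceil$, and put $\psi(a)=\hat\Phi(f(a))$.

The real point $a^*=\Pi f^*$ has $\|a^*\|_2\le\varrho$, and
$$\Psi_{a^*}(f^*)-f^*=\Xi\,[\mathcal T(f^*)-f^*]=O(A\xi).$$
By contraction, $\|f(a^*)-f^*\|_\infty=O(A\xi)$. Hence $\psi(a^*)\le\hat\Phi(f^*)+O(A^2\xi)$.

The function $\psi$ is holomorphic and $O(A)$ on the ball of radius $2\varrho$. By Cauchy's estimates along complex lines, its Taylor polynomial of degree $\ell$ approximates it to within $O(A\xi)$ on the ball of radius $\varrho$. This polynomial has at most $(\ell+1)^s$ coefficients. Arithmetic on truncated power series computes them at cost $n_2^{O(1)}\ell^{O(1+s)}$.

Renegar (1992) shows that the real solvability of $k'$ polynomial inequalities of degree at most $\ell$ in $s$ variables can be decided in $(k'\ell)^{O(s)}$ real operations. Bisect first on the minimum of the Taylor polynomial over the real ball of radius $\varrho$, and then on each coordinate. Since $\psi$ is $A^{O(1)}$-Lipschitz near that ball and $\ell,s=O(\tau)$, at cost $\tau^{O(1+D)}$ we obtain a real $\hat a$ with
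$$\hat\Phi(f(\hat a))\le\hat\Phi(f^*)+O(A^2\xi).\tag{17}$$

*Step 4: the output.* Starting from $f(\hat a)$, replace $f_k$ by $\mathcal T(f)_k$ for $k=1,\dots,K$ in turn, and call the result $f^+$. By the discrete form of (5), no replacement increases $\hat\Phi$. On all of $S_k$ we have $|\mathcal T(f)_k|=O(A\zeta+A\|f\|_\infty)$, so $\|f^+\|_\infty=O(A^KA^{-K-1})\le1$. Thus $f_k^+=-W(\cdot,\nu_k)\in\mathcal F_k$, where $\nu_k$ is a probability measure with at most $n_2^{K-1}$ atoms.

Return the candidate $q^+$ defined by these $\nu_k$. It satisfies $q^+(\cdot|S)=p^{f^+}$. By (16) and (17),
$$F(q^+(\cdot|S))\le F(q^*(\cdot|S))+O(A^2\xi).$$
For $q\in\{q^+,q^*\}$, apply (13) to $\log(q/\pi)$ and use (10) and (15). This gives $|F(q(\cdot|S))-F(q)|\le\xi(1+\Delta(q))$. Hence $\Delta(q^+)=O(A^2\xi)\le\varepsilon$. The moment bound was noted after (15).

We abort the procedure if it exceeds the stated cost or meets an undefined operation. On the events above, Markov's inequality for the rejection samplers makes the probability of this at most $0.01$. All the failure probabilities sum to less than $\frac12$. ∎

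*Proof of Theorem 3.* It suffices to reach accuracy $3\varepsilon$. Since $F^*\ge u_0-H(q^*)$, (11) gives $H(q^*)\ge\frac d2\log(2\pi/L)$. Therefore $\mathrm{KL}(q^*\|q^{(0)})\le\frac d2\log\Lambda$. Each run of Algorithm 1 thus meets the event of Theorem 2 with probability at least $e^{-5}\Lambda^{-d}M^{-9D}$. By (8), a run costs $(BM)^{O(1)}$. Take
$$N=\big\lceil2e^5\Lambda^dM^{9D}\log(2/\delta)\big\rceil .$$

For part 1, let $M$ be the least power of two above $216B^2/\varepsilon^2$. With probability at least $1-\delta/2$, some run has $\Delta(\hat q)\le\varepsilon$ and $W_2(\hat q,q^*)\le\alpha^{-1/2}\le R$. Apply Lemma 4 with $\rho=2R$ and failure probability $\delta/2$. The cost bound follows because $\kappa\le\Lambda$.

For part 2, let $M$ be the least power of two above $12B\tau^{C_1}$, and apply Lemma 5 to every run. Each run that is not aborted returns a candidate. With probability at least $1-\delta/2$, one of them has $\Delta\le\varepsilon$ and $\mathbb E|\theta|\le R+O(\tau/\sqrt\alpha)$. Lemma 4 completes the selection, and the total cost is
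$$\Lambda^{O(d)}\tau^{O(1+D)}\big(\varepsilon^{-1}\log(2/\delta)\big)^{O(1)}.$$
Finally, $(\log(1/\varepsilon))^x\le x^x/\varepsilon$ for $x\ge1$, and $D\le B$. Hence $\tau^{O(1+D)}\le B^{O(1+D)}/\varepsilon$. ∎

*Proof of Corollary 1.* If every run in a round is discarded, let that round return an arbitrary candidate. For large $t$ the radius is valid, so the Borel–Cantelli lemma gives $\Delta(q^{(t)})\le2^{-t}$ eventually, almost surely. Round $t$ costs at most $2^{Ct}$ times a polynomial in $t$. Hence $T_t=O(2^{(C+1)t})$, and we may take $a=1/(C+1)$. Part 2 of Theorem 1 gives the convergence in $W_2$. ∎
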